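# Global Convergence in Generalized Nash Games: A Distributed Method with Optimal Query Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distributed first-order algorithm for player-convex generalized Nash equilibrium problems with non-shared nonlinear constraints. Whenever a Karush–Kuhn–Tucker (KKT) pair exists, the whole sequence of strategies and multipliers converges to one. No monotonicity, coercivity, constraint qualification or Kurdyka–Łojasiewicz (KŁ) property is required. If the KKT residual has the KŁ property, as it does for semi-algebraic or real-analytic data, the sequence also has finite length. A player who controls $n_\nu$ of the $n$ variables makes $\widetilde O(\varepsilon^{-(n-(n_\nu+1)/2)})$ queries to reach residual $\varepsilon$. This exponent is optimal for every player, even among randomized methods. These results correct and strengthen the global convergence theorem of Kim (2021). We show that this theorem fails on a quadratic game, and that no deterministic method can guarantee its finite-length conclusion under its stated hypotheses.

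## 1 Introduction

We study a game among $N\ge2$ players. Player $\nu$ picks $x^\nu$ in a closed, possibly unbounded box $\mathcal X_\nu\subseteq\mathbb R^{n_\nu}$ with nonempty interior. Facing the choices $x^{-\nu}$ of the others, she solves

$$
\min_{x^\nu\in\mathcal X_\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{subject to}\quad g_i^\nu(x^\nu,x^{-\nu})\le0,\quad i=1,\dots,m_\nu. \tag{1}
$$

Here $m_\nu\ge1$, and the constraints may differ between players. Put $n=\sum_\nu n_\nu$, $m=\sum_\nu m_\nu$ and $\mathbf X=\prod_\nu\mathcal X_\nu$. The *generalized Nash equilibrium problem* (GNEP) asks for the following object.

**Definition 1.** A profile $x\in\mathbf X$ is a *generalized Nash equilibrium* (GNE) if each $x^\nu$ solves (1) for the given $x^{-\nu}$.

Let $L^\nu(x,\lambda^\nu)=\theta_\nu(x)+(\lambda^\nu)^Tg^\nu(x)$. For $w=(x,\lambda)$ in $Z=\mathbf X\times\mathbb R^m_+$, set

$$
F(w)=\big((\nabla_{x^\nu}L^\nu(x,\lambda^\nu))_\nu,\ (-g^\nu(x))_\nu\big).
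$$

We call $w$ a *KKT pair* if $-F(w)$ is normal to $Z$ at $w$, and we write $\mathcal S$ for the set of KKT pairs. Our standing assumptions are as follows.

**Assumption 1.** For each $x^{-\nu}$, the functions $\theta_\nu$ and $g^\nu_i$ are convex and continuously differentiable in $x^\nu$ on $\mathcal X_\nu$.

**Assumption 2.** A nondecreasing function $K(\cdot)\ge1$ is known such that $K(B)$ bounds the norm and the Lipschitz constant of $F$ on $Z\cap[-B,B]^{n+m}$, in the maximum norm.

**Assumption 3.** The set $\mathcal S$ is nonempty.

Kim [16] works with Assumptions 1 and 3, with coercive objectives, and with global Lipschitz conditions on the gradients, which imply Assumption 2. The main result there, Theorem 5, adds the hypothesis that every $\theta_\nu$ and $g_i^\nu$ has the KŁ property. It asserts that a distributed method then generates a sequence of finite length that converges to a saddle point of a *Proximal-Perturbed Lagrangian* (P-Lagrangian). We determine which parts of this conclusion can be achieved, and at what cost.

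### 1.1 Motivating Examples

**Example 1 (Simultaneous descent fails).** Let $\mathbf X=\mathbb R^2$, $g^1=g^2\equiv-1$, and

$$
\theta_1=\tfrac12(x_1-2x_2)^2+\tfrac12x_2^2,\qquad \theta_2=\tfrac12(x_2-2x_1)^2+\tfrac12x_1^2 .
$$

All hypotheses of [16] hold, and the origin is the only GNE. Start Algorithm 1 of [16] at $(1,1)$ with zero multipliers, a common proximal parameter $\gamma$, and a common step $\sigma\in(0,2/\gamma)$. Its inner iterates are $(u_l,u_l)$, where

$$
u_l=1+\frac{1-(1-\sigma\gamma)^l}{\gamma}>1\qquad(l\ge1).
$$

Each player's quadratic model exceeds its starting value by $2(u_l-1)+\gamma(u_l-1)^2>0$. The inner loop requires a decrease, so it never stops. If that requirement is removed, the outer iterates move along the diagonal away from the origin. Thus Lemma 2(b) and Theorem 5 of [16] are false as stated.

**Example 2 (The KŁ property of the data says little).** Player 1 chooses $y\in[0,1]^2$ and player 2 chooses $t\in[0,1]$, with

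$$
\theta_1\equiv0,\qquad g^1\equiv-1,\qquad \theta_2=t,\qquad g^2=t+G(y). \tag{2}
$$

Let $G\ge0$ be any $C^\infty$ function with a zero in the square. The equilibria are the points $(y,0)$ with $G(y)=0$, and they form KKT pairs with $\lambda=0$. Each function in (2) is constant or has no critical point, so it has the KŁ property. Coercivity is vacuous because $\mathbf X$ is compact. Hence the hypotheses of [16, Theorem 5] hold for every such $G$.

### 1.2 Literature Review

A survey of GNEPs is given in [12]. Methods for non-shared constraints include potential reduction [10], augmented Lagrangians [7, 15, 18] and sequential linear complementarity [9]. Their global guarantees depend on further conditions, such as nonsingularity, solvable equilibrium subproblems, constraint qualifications at limit points, or a monotonicity-type inequality along the iterates. Diao, Dai and Zhang [9, Example 2] also observe that requiring every objective to decrease can keep a method away from an equilibrium. First-order guarantees are available for monotone games [14, 22], and polynomial games can be treated by moment relaxations [21].

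Our method is a global search. The closest game-theoretic method of this kind is the branch-and-bound algorithm of Kirst, Schwarze and Stein [17], which encloses the approximate equilibria of box-constrained games. Multiscale grids are also used in [8] for local minimax points. For (1), a uniform grid gives residual $\varepsilon$ with $O(\varepsilon^{-n})$ queries, but repeated refinement guarantees only subsequential convergence. Exponential query lower bounds are known for fixed points [13] and for nonconvex-nonconcave min-max problems [3]. We know of no earlier determination of the query exponent for (1). Nor do we know a valid whole-sequence convergence theorem under Assumptions 1–3 alone.

Several ingredients are borrowed.

- The proximal term in the multipliers comes from [16]. We use it as a form of Minty's parametrization [19].
- The nets of mesh $\sqrt\varepsilon$ and Lemma 2 follow Dudley [11]. See [2] for related level-set bounds.
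- The passage to parameter sets of dimension $n_\nu-1$ was suggested by Zajíček's description of the singularities of convex functions [23].
- Selecting the first surviving dyadic cube is the classical argument behind König's lemma.
- Lemma 7 is a known consequence of the KŁ inequality [5].
- Our lower bounds use resisting oracles [20] and an adversary familiar from metrical task systems [6].

### 1.3 Our Contributions

Define

$$
d_\nu=n-\frac{n_\nu+1}{2}.
$$

Since $N\ge2$, we have $d_\nu\ge1$. A single deterministic algorithm attains all the upper bounds below.

- **Convergence for the whole class.** Strategies and multipliers converge to a saddle point of the P-Lagrangians under Assumptions 1–3 (Theorem 1). This is the convergence asserted in [16], without coercivity, global Lipschitz continuity or the KŁ property.
- **Finite length, and its limits.** The sequence has finite length when the KKT *residual* has the KŁ property (Theorem 2). This covers the semi-algebraic and real-analytic games named in [16]. Under the KŁ hypothesis on the *data*, no deterministic method can guarantee convergence with finite length (Theorem 4).
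- **The exact exponent for each player.** Player $\nu$ makes $O(\varepsilon^{-d_\nu}\log^{m_\nu+2}(1/\varepsilon))$ queries (Theorem 1), and $\Omega(\varepsilon^{-d_\nu})$ are necessary (Theorem 3). For two scalar players the complexity is $\widetilde\Theta(1/\varepsilon)$. Under a local error bound the same algorithm uses $O(\log(1/\varepsilon))$ queries.

The main new tool is Lemma 4. For a smooth convex program in $p$ variables, it locates all approximate KKT points with $\widetilde O(\varepsilon^{-(p-1)/2})$ queries, however degenerate the constraints are.

### 1.4 Notation and Outline of the Paper

*Notation.* Norms and distances refer to the maximum norm unless they carry the subscript $2$. We write $\mathcal P_C$ for the Euclidean projection onto $C$ and $\mathcal N_C$ for the normal cone. Projection onto a box acts coordinatewise, so it is also nonexpansive in the maximum norm. A *query* of player $\nu$ at a profile $x\in\mathbf X$ of her choice returns $\theta_\nu(x)$, $g^\nu(x)$ and their gradients in $x^\nu$. All dimensions are fixed, and a tilde hides logarithmic factors.

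*Outline.* Section 2 relates residuals to saddle points. Section 3 builds the algorithm, Section 4 analyzes it, and Section 5 gives the lower bounds. Proofs are in the appendices.

## 2 Residual Formulation

### 2.1 The P-Lagrangian

For $\alpha,\beta>0$, the P-Lagrangian of [16] is

$$
\mathcal L^\nu_{\alpha\beta}(x,z,\lambda,\mu)=\theta_\nu(x)+\lambda^T(g^\nu(x)-z)+\mu^Tz+\tfrac\alpha2\|z\|_2^2-\tfrac\beta2\|\lambda-\mu\|_2^2 .
$$

A saddle point minimizes it over $(x^\nu,z)\in\mathcal X_\nu\times\mathbb R^{m_\nu}$ and maximizes it over $(\lambda,\mu)\in\mathbb R_+^{m_\nu}\times\mathbb R^{m_\nu}$, with $x^{-\nu}$ held fixed.

### 2.2 Residuals and Saddle Points

We measure accuracy by the *KKT residual*

$$
R(w)=\|w-\mathcal P_Z(w-F(w))\|,\qquad w\in Z.
$$

Its zero set is $\mathcal S$, and its multiplier components are $|\min\{\lambda_i^\nu,-g_i^\nu(x)\}|$. Each player works with the private quantity

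$$
T_\nu(x,\lambda^\nu)=\max\Big\{\operatorname{dist}\big(-\nabla_{x^\nu}L^\nu(x,\lambda^\nu),\mathcal N_{\mathcal X_\nu}(x^\nu)\big),\ \max_i g_i^\nu(x),\ \max_{i:\lambda_i^\nu>0}\big(-g_i^\nu(x)\big)\Big\}.
$$

**Proposition 1.** *On $Z$ we have $R\le\max_\nu T_\nu$. If $R(x,\lambda)=0$, then $x$ is a GNE, and $(x,0,\lambda^\nu,\lambda^\nu)$ is a saddle point of $\mathcal L^\nu_{\alpha\beta}$ for all $\nu,\alpha,\beta$.*

*Proof.* See Appendix A.

## 3 Algorithm

### 3.1 Reduction to Convex Subproblems

We first construct a procedure that looks for a point of small residual in a compact box $W=W_x\times W_\lambda\subseteq Z$. Fix $\varepsilon\in(0,\frac12]$. Let $h_0$ be the minimum of $1$ and the side lengths of $\mathbf X$, and put

$$
B=2+\max_{w\in W}\|w\|,\qquad K=K(B),\qquad \delta=(K+1)\varepsilon,\qquad h=\frac{h_0\varepsilon}{2},\qquad \eta=\frac{\delta h}{16}. \tag{3}
$$

In this section, implied constants depend only on $n$, $m$, $h_0$ and upper bounds on $B$ and $K$.

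*The grid.* In each coordinate interval of $\mathbf X$, mark the finite endpoints and all multiples of $h$ at distance at least $h$ from the endpoints. Let $\mathcal G$ be the set of points with marked coordinates that lie within $\varepsilon$ of $W_x$.

*The cells.* Let $[a,b]$ be a coordinate interval of $W_\lambda$. Write $[a,b]\cap[\varepsilon,\infty)$ as a union of $O(\log(1/\varepsilon))$ pieces $[a',b']$ with $b'\le2a'$. If $a\le\varepsilon$, add the piece $\{0\}$. A *cell* of player $\nu$ is a product of pieces, one for each of her multipliers.

**Lemma 1.** *If $\min_WR\le\varepsilon$, then there is $\hat x\in\mathcal G$ such that every player has some $\hat\lambda^\nu$ in one of her cells with $T_\nu(\hat x,\hat\lambda^\nu)\le\delta$.*

*Proof.* See Appendix B.1.

Player $\nu$ treats each grid value of $x^{-\nu}$ separately, which leaves her with convex functions. She uses the following classical result on cutting-plane methods.

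**Fact 1** ([20]). *Let $\phi_0,\phi_1$ be convex functions with a given Lipschitz bound on a compact box $Y\subset\mathbb R^p$, and let $\tau>0$. There is a deterministic method that uses $O(\log(2+1/\tau))$ evaluations of values and subgradients and does one of the following:*

- *it correctly reports that $\phi_1>0$ on $Y$;*
- *it returns an evaluated point $q\in Y$ with $\phi_1(q)\le\tau$ and $\phi_0(q)\le\inf\{\phi_0(y):y\in Y,\ \phi_1(y)\le0\}+\tau$.*

*The constant depends only on $p$, the diameter of $Y$ and the Lipschitz bound.*

### 3.2 Construction of the Acceptance Test

Fix a player $\nu$, a grid value $\xi$ of $x^{-\nu}$, and a cell $\Lambda$. Write

$$
p=n_\nu,\qquad Y=\mathcal X_\nu\cap[-B,B]^p,\qquad f_0=\theta_\nu(\cdot,\xi),\qquad f_i=g_i^\nu(\cdot,\xi).
$$

Let $A$ be the set of indices whose multipliers are positive on $\Lambda$. Put $A_0=A\cup\{0\}$ and $\lambda_0=1$. The first step is to learn sublevel sets of the constraints.

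**Lemma 2.** *For $i\ge1$ and $c\in\mathbb R$, $O(\varepsilon^{-(p-1)/2}\log(1/\varepsilon))$ queries determine a set $E_i(c)$ with*

$$
\{y\in Y:f_i(y)\le c\}\subseteq E_i(c)\subseteq\{y\in Y:f_i(y)\le c+\delta\}.
$$

*Proof.* See Appendix B.2.

Stationarity is harder, because the set of nearly stationary points need not be convex. Let $\Pi=\Lambda\times[-2,2]^p$, with the zero multipliers omitted. For $\pi=(\lambda,u)\in\Pi$, define the tilted Lagrangian

$$
\ell_\pi(y)=\sum_{i\in A_0}\lambda_if_i(y)+\delta u^Ty .
$$

Consider a face $\Phi$ of $\Pi$ whose set $J$ of free coordinates has **at most $p-1$ elements**. Its *anchors* are the points $\mu$ of a Euclidean $\sqrt{\eta/\delta}$-net of $[-B-3,B+3]^J$. Since $\eta/\delta=h/16$, we can use $O(\varepsilon^{-(p-1)/2})$ anchors. For each such face and each anchor, the player approximately minimizes over $Y$ the convex function

$$
\Psi_{\Phi,\mu}(y)=\max_{\pi\in\Phi}\Big\{\ell_\pi(y)-\frac\delta2\|\pi_J-\mu\|_2^2\Big\}. \tag{4}
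$$

This is a P-Lagrangian at $z=0$, maximized over one face. Let $Q$ be the set of all points queried in these minimizations. Define the lower models

$$
\hat f_i(y)=\max_{q\in Q}\{f_i(q)+\nabla f_i(q)^T(y-q)\},\qquad \hat\ell_\pi(y)=\sum_{i\in A_0}\lambda_i\hat f_i(y)+\delta u^Ty .
$$

**Lemma 3.** *With $|Q|=O(\varepsilon^{-(p-1)/2}\log(1/\varepsilon))$, one can ensure that for every such pair $(\Phi,\mu)$ there are $q\in Q$ and $\pi^*\in\Phi$ satisfying*

$$
\Psi_{\Phi,\mu}(q)\le\min_Y\hat\ell_{\pi^*}-\frac\delta2\|\pi^*_J-\mu\|_2^2+\eta. \tag{5}
$$

*Proof.* See Appendix B.3.

Let $(y,\xi)\in\mathcal G$. A *completion* at $y$ is a family $(a_i,v_i)_{i\in A_0}$ of hypothetical values and gradients such that

$$
a_i\ge\hat f_i(y),\qquad f_i(q)\ge a_i+v_i^T(q-y)\quad\text{for all }q\in Q. \tag{6}
$$

By convexity, the true values and gradients form a completion. We say that $y$ *passes the test* if both of the following hold.

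- **(T1)** $y\in E_i(\delta)$ for all $i\ge1$, and $y\notin E_i(-3\delta)$ for all $i\in A$.
- **(T2)** Some completion with $|a_i|\le\delta$ for $i\in A$, and some $\lambda\in\Lambda$, satisfy $\operatorname{dist}\big(-\sum_{i\in A_0}\lambda_iv_i,\ \mathcal N_{\mathcal X_\nu}(y)\big)\le\delta$.

The test makes no query at $y$. Condition (T2) is a linear feasibility problem in the variables $\lambda_i$, $\lambda_ia_i$ and $\lambda_iv_i$.

**Lemma 4 (Correctness of the Test).** *Let $(y,\xi)\in\mathcal G$.*

*(a) If $\min_{\lambda\in\Lambda}T_\nu(y,\xi,\lambda)\le\delta$, then $y$ passes.*

*(b) If $y$ passes, then $\min_{\lambda\in\Lambda}T_\nu(y,\xi,\lambda)\le4\delta$.*

*Proof.* See Appendix B.4.

### 3.3 Description of Algorithm

The tests combine into the following procedure. Each player evaluates only her own functions, and the players exchange only lists of grid points.

> **Procedure Search$(W,\varepsilon)$.**
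>
> 1. In parallel, each player accepts the points of $\mathcal G$ that pass her test for at least one cell. If $|\mathcal G|\le1/\varepsilon$, she instead queries all of $\mathcal G$ and accepts $x$ when $T_\nu(x,\cdot)\le\delta$ somewhere on her cells.
> 2. If no point is accepted by everyone, report failure.
> 3. Otherwise let $\hat x$ be the lexicographically first common point. Each player queries $\hat x$ and picks $\hat\lambda^\nu$ minimizing $T_\nu(\hat x,\cdot)$ over her cells. Return $\mathcal P_W(\hat x,\hat\lambda)$.

**Proposition 2.** *Search$(W,\varepsilon)$ succeeds whenever $\min_WR\le\varepsilon$. Any returned point lies in $W$ and has $R\le11K\varepsilon$. Player $\nu$ makes $O(\varepsilon^{-d_\nu}\log^{m_\nu+1}(1/\varepsilon))$ queries.*

*Proof.* See Appendix B.5.

For the outer loop, list the closed unit lattice cubes that meet $Z$ by nondecreasing distance from the origin. These have *level* $0$. The cubes of level $l+1$ are the dyadic children of level-$l$ cubes that meet $Z$. They are listed in the order of their parents, with siblings in a fixed order.

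> **Algorithm 1.** Set $b=0$ and $s=0$. For $k=1,2,\dots$, let $\varepsilon_k=2^{-k}$ and proceed as follows.
>
> **Step 1 (local step).** For $\rho=\varepsilon_k,2\varepsilon_k,4\varepsilon_k,\dots$, as long as $\rho\le b$, call Search with tolerance $\varepsilon_k$ on $\{w\in Z:\|w-w^{k-1}\|\le\rho\}$. At the first success, let $w^k$ be the returned point, set $b\leftarrow b-\rho$, and end iteration $k$.
>
> **Step 2 (global step).** If Step 1 had no success, run through the cubes $D$ of level $l_k=\lfloor(\log_2k)/(n+m)\rfloor$ in order, calling Search$(D\cap Z,\varepsilon_k)$. Let $w^k$ be the first returned point. Set $s\leftarrow s+1$ and $b\leftarrow1/s$.

The number $b$ is a budget for local movement. The budgets $1/s$ tend to zero, which will give convergence. Their sum diverges, which will give finite length under the KŁ property.

## 4 Convergence Analysis

The analysis has three steps.

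1. We bound the iterates and their residuals (Lemma 5).
2. We give a condition under which global steps eventually stop, and we derive that condition from the KŁ property (Lemmas 6 and 7).
3. We prove convergence in general (Theorem 1) and finite length under the KŁ property (Theorem 2).

### 4.1 Key Properties of Algorithm 1

Below, $C$ denotes a constant that depends only on $n$, $m$, $h_0$, $K(\cdot)$ and an upper bound on $\operatorname{dist}(0,\mathcal S)$. The algorithm does not need to know this bound.

**Lemma 5.** *Iteration $k$ ends after at most $Ck$ calls to Search. Every call has $B\le\operatorname{dist}(0,\mathcal S)+4$, and $R(w^k)\le C\varepsilon_k$.*

*Proof.* See Appendix C.1.

**Lemma 6.** *For $k\ge2$, let $e_k=\varepsilon_k+2\operatorname{dist}(w^{k-1},\{R\le\varepsilon_k\})$. If $\sum_ke_k<\infty$, then only finitely many global steps occur. In every later iteration $k$, all radii tried are at most $e_k$. In particular, $\|w^k-w^{k-1}\|\le e_k$.*

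*Proof.* See Appendix C.2.

Extend $R$ by $+\infty$ outside $Z$, and let $\partial$ denote the limiting subdifferential.

**Definition 2.** The residual has the *KŁ property* at $\bar w\in\mathcal S$ if there are $a>0$ and a continuous concave function $\varphi:[0,a)\to\mathbb R_+$ such that:

- $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,a)$;
- $\varphi'(R(w))\operatorname{dist}_2(0,\partial R(w))\ge1$ for all $w$ near $\bar w$ with $0<R(w)<a$.

**Lemma 7.** *Under Definition 2, for $w\in Z$ near $\bar w$ and $0<\varepsilon<R(w)$,*

$$
\operatorname{dist}(w,\{R\le\varepsilon\})\le2\big(\varphi(R(w))-\varphi(\varepsilon)\big).
$$

*Proof.* See Appendix C.3.

### 4.2 Main Convergence Results

**Theorem 1 (Global Convergence and Query Complexity).** *Let Assumptions 1–3 hold, and let $w^k=(x^k,\lambda^k)$ be generated by Algorithm 1.*

*(a) The whole sequence converges to a KKT pair $\bar w$. Hence $x^k$ converges to a GNE, and $(x^k,0,\lambda^{\nu,k},\lambda^{\nu,k})$ converges to a saddle point of $\mathcal L^\nu_{\alpha\beta}$ for every $\nu$.*

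*(b) For $\varepsilon\in(0,\frac12]$, all iterates from some index on satisfy $R(w^k)\le\varepsilon$. Up to that index, player $\nu$ makes at most $C\varepsilon^{-d_\nu}\log^{m_\nu+2}(1/\varepsilon)$ queries.*

*Proof.* See Appendix C.4.

**Theorem 2 (Finite Length).** *Let $\bar w$ be the limit in Theorem 1.*

*(a) If $R$ has the KŁ property at $\bar w$, then $\sum_k\|w^{k+1}-w^k\|<\infty$ and $\|w^k-\bar w\|=O(\varphi(2^{-k}))$.*

*(b) If $\operatorname{dist}(w,\mathcal S)\le\kappa R(w)$ for some $\kappa$ and all $w\in Z$ near $\bar w$, then $\|w^k-\bar w\|=O(2^{-k})$. The first $k$ iterations then use $O(k)$ queries in total.*

*The implied constants here depend on the game.*

*Proof.* See Appendix C.5.

Every proper lower semicontinuous function definable in an o-minimal structure has the KŁ property [1, 4]. If the data are definable in one such structure near $\bar x$, then so is $R$ near $\bar w$. Part (a) therefore applies to all semi-algebraic games and all real-analytic games.

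## 5 Lower Bounds

The exponents in Theorem 1 cannot be lowered, even under the stronger hypotheses of [16].

**Theorem 3 (Optimality of the Exponents).** *Fix the dimensions and a player $\nu$. There is $c>0$ with the following property. For every small $\varepsilon$ there is a finite family of semi-algebraic games on a fixed compact box that satisfy Assumptions 1–3. Their full gradients are bounded and Lipschitz, uniformly in $\varepsilon$. Any randomized method that, on each of these games, returns a point with $R\le\varepsilon$ with probability at least $\frac12$ must make at least $c\,\varepsilon^{-d_\nu}$ queries of player $\nu$ in the worst case.*

*Proof.* See Appendix D.1.

The hypothesis of Theorem 2(a) can neither be dropped nor be replaced by the KŁ property of the data.

**Theorem 4 (Finite Length Is Unattainable in General).** *Consider any deterministic method that queries values and derivatives of any order. There is a game (2) on which its iterates either fail to converge to a GNE or have infinite length. In this game $G$ is $C^\infty$, nonnegative, has a zero in the square, and has $C^2$ norm bounded by an absolute constant.*

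*Proof.* See Appendix D.2.

## 6 Conclusions

For smooth player-convex games, the existence of a KKT pair is enough for a distributed first-order method to converge. Finite length needs an additional hypothesis, and the KŁ property of the residual suffices. The query exponent of player $\nu$ is exactly $n-(n_\nu+1)/2$.

The cost grows exponentially with $n$, which Theorem 3 shows to be unavoidable for this class. Our optimality claim concerns queries only: the method may test and communicate on the order of $\varepsilon^{-n}$ grid points. We have not determined the optimal logarithmic factors.

# Appendix

## A Proof of Proposition 1

For $\omega\in\mathcal N_{\mathcal X_\nu}(x^\nu)$ we have $x^\nu=\mathcal P_{\mathcal X_\nu}(x^\nu+\omega)$. Hence the $x^\nu$-part of the residual is at most $\|\omega+\nabla_{x^\nu}L^\nu\|$. A multiplier component equals $\max\{g_i^\nu,0\}$ if $\lambda_i^\nu=0$, and it is at most $|g_i^\nu|$ otherwise. This gives $R\le\max_\nu T_\nu$.

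Suppose $R(x,\lambda)=0$. Then $g^\nu(x)\le0$ and $(\lambda^\nu)^Tg^\nu(x)=0$. By convexity, $x^\nu$ minimizes $L^\nu(\cdot,x^{-\nu},\lambda^\nu)$ on $\mathcal X_\nu$. Therefore, for all $y\in\mathcal X_\nu$, all $\lambda'\ge0$, and all $\mu',z$,

$$
\mathcal L^\nu_{\alpha\beta}(x,0,\lambda',\mu')\le\theta_\nu(x)=\mathcal L^\nu_{\alpha\beta}(x,0,\lambda^\nu,\lambda^\nu)\le L^\nu(y,x^{-\nu},\lambda^\nu)+\tfrac\alpha2\|z\|_2^2 .
$$

The last expression is $\mathcal L^\nu_{\alpha\beta}(y,x^{-\nu},z,\lambda^\nu,\lambda^\nu)$, so we have a saddle point. Taking $z=0$ and $y$ feasible shows that $x$ is a GNE. ∎

## B Proofs of Results in Section 3

### B.1 Proof of Lemma 1

Take $w=(x,\lambda)\in W$ with $R(w)\le\varepsilon$, and let $v$ be the $x$-part of $F(w)$. For each coordinate $j$ there are two cases.

- If $\mathcal P_{\mathbf X}(x-v)_j$ is an endpoint of its interval, let $\hat x_j$ be that endpoint. Then $|\hat x_j-x_j|\le\varepsilon$, and $-v_j$ is normal to the interval at $\hat x_j$.
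- Otherwise $|v_j|\le\varepsilon$. Let $\hat x_j$ be a marked value within $2h\le\varepsilon$ of $x_j$.

Thus $\hat x\in\mathcal G$ and $\operatorname{dist}(-v,\mathcal N_{\mathbf X}(\hat x))\le\varepsilon$.

Obtain $\hat\lambda$ from $\lambda$ by replacing every entry that is at most $\varepsilon$ by zero. Each $\hat\lambda^\nu$ lies in a cell. Since $R(w)\le\varepsilon$, we have $g_i^\nu(x)\le\varepsilon$ for all $i$, and $|g_i^\nu(x)|\le\varepsilon$ whenever $\hat\lambda_i^\nu>0$. Passing from $w$ to $(\hat x,\hat\lambda)$ changes $F$ by at most $K\varepsilon$. Hence $T_\nu(\hat x,\hat\lambda^\nu)\le(K+1)\varepsilon=\delta$. ∎

### B.2 Proof of Lemma 2

Put $\tau=\delta/(1+2K)\le\frac12$. Take a Euclidean sphere of radius $O(1)$ that encloses $Y$ and has distance at least $2$ from it. Choose a $\sqrt\tau$-net of this sphere with $O(\tau^{-(p-1)/2})$ points.

For each net point $b$, apply Fact 1 with $\phi_0=\|\cdot-b\|_2$ and $\phi_1=f_i-c$. If some run reports infeasibility, set $E_i(c)=\emptyset$. Otherwise let $q_b$ be the outputs, and set

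$$
E_i(c)=\{y\in Y:\ \|y-b\|_2\ge\|q_b-b\|_2-\tau\ \text{ for all }b\}.
$$

The first inclusion follows from Fact 1.

For the second, note that the convex set $H=\{y\in Y:f_i(y)\le c+\tau\}$ contains every $q_b$. It suffices to consider $y\in E_i(c)\setminus H$. Write $y-\mathcal P_H(y)=re$, where $r>0$ and $\|e\|_2=1$.

Choose $b$ within $\sqrt\tau$ of the point where the ray $y+\mathbb R_+e$ meets the sphere. Then $b-y=\alpha e+o$ with $\alpha\ge1$, $o\perp e$ and $\|o\|_2^2\le\tau$. Hence $\|b-y\|_2\le\alpha+\tau/2$. On the other hand,

$$
\|b-q_b\|_2\ge e^T(b-q_b)\ge e^T(b-\mathcal P_H(y))=\alpha+r .
$$

Since $y\in E_i(c)$, we get $r\le2\tau$. So $f_i(y)\le c+\tau+2K\tau=c+\delta$. ∎

### B.3 Proof of Lemma 3

One query at $y$ gives the value of $\Psi=\Psi_{\Phi,\mu}$ and the subgradient $\nabla\ell_\pi(y)$, where $\pi$ attains the maximum in (4). These subgradients have norm at most $K+2\delta$. Apply Fact 1 to $\Psi$ with $\phi_1\equiv-1$ and $\tau=\eta$, and let $q$ be the output. Summing the costs over all faces and anchors gives the bound on $|Q|$.

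Let $\underline\Psi$ be the maximum of the affine minorants produced in this run. It is convex, obeys the same Lipschitz bound, and is consistent with every answer the method received. Fact 1 therefore applies to $\underline\Psi$ with the same output, so

$$
\Psi(q)=\underline\Psi(q)\le\min_Y\underline\Psi+\eta .
$$

The multipliers are nonnegative, so each of these affine minorants is at most $\hat\ell_\pi-\frac\delta2\|\pi_J-\mu\|_2^2$ for some $\pi\in\Phi$. This expression is continuous, convex in $y$ and concave in $\pi$. The minimax theorem gives

$$
\min_Y\underline\Psi\le\max_{\pi\in\Phi}\Big\{\min_Y\hat\ell_\pi-\frac\delta2\|\pi_J-\mu\|_2^2\Big\}.
$$

Any maximizer $\pi^*$ satisfies (5). ∎

### B.4 Proof of Lemma 4

For (a), condition (T1) follows from Lemma 2, and the true completion satisfies (T2).

For (b), condition (T1) and Lemma 2 give $f_i(y)\le2\delta$ for all $i\ge1$, and $f_i(y)>-3\delta$ for $i\in A$. Write $\mathcal N=\mathcal N_{\mathcal X_\nu}(y)$. All sums below run over $A_0$. It remains to prove that

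$$
\sigma:=\min_{\lambda\in\Lambda}\operatorname{dist}\Big(-\sum\lambda_i\nabla f_i(y),\ \mathcal N\Big)\le4\delta .
$$

Suppose that $\sigma>4\delta$.

*Step 1: Deform the hypothetical data into the true data.* Let $(a_i^0,v_i^0)$ and $\lambda^0$ be as in (T2). Let $(a_i^1,v_i^1)=(f_i(y),\nabla f_i(y))$, and let $\lambda^1$ attain $\sigma$. For $t\in[0,1]$ and $i\in A_0$, define

$$
\lambda_i^t=(1-t)\lambda_i^0+t\lambda_i^1,\qquad t_i=\frac{t\lambda_i^1}{\lambda_i^t},\qquad (a_i^t,v_i^t)=(1-t_i)(a_i^0,v_i^0)+t_i(a_i^1,v_i^1).
$$

Two values of a positive multiplier in one cell differ by a factor of at most $2$, so $t/2\le t_i\le1$. The conditions (6) are convex for each $i$ separately. Hence $(a_i^t,v_i^t)$ is a completion, and $|a_i^t|\le3\delta$ for $i\in A$.

The weights satisfy $\sum\lambda_i^tv_i^t=(1-t)\sum\lambda_i^0v_i^0+t\sum\lambda_i^1v_i^1$. Consequently,

$$
\operatorname{dist}\Big(-\sum\lambda_i^tv_i^t,\ \mathcal N\Big)\le(1-t)\delta+t\sigma. \tag{7}
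$$

*Step 2: Find a face of dimension at most $p-1$.* Consider the system

$$
\sum\lambda_iv_i^t+\delta u+\omega=0,\qquad \pi=(\lambda,u)\in\Pi,\qquad\omega\in\mathcal N. \tag{8}
$$

By (7), it is solvable at $t=\delta/\sigma$. It is not solvable at $t=1$, because $\sigma>2\delta$. Since $\Pi$ is compact and $\mathcal N$ is closed, there is a largest $t$ at which it is solvable. Fix this $t$, and note that $\delta/\sigma\le t<1$.

The system has $p$ linear equations, and each unknown ranges over an interval. Its solution set is compact. Choose a solution $(\pi,\omega)$ with as few unknowns as possible in the interiors of their intervals.

The columns belonging to these unknowns are linearly independent. Otherwise we could move along a dependence until one more unknown reached an endpoint. If there were $p$ such columns, they would form an invertible matrix, and (8) would remain solvable for slightly larger $t$. So there are at most $p-1$. Hence $\pi$ lies in a face $\Phi$ with $|J|\le p-1$.

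*Step 3: Use the certificate for that face.* For $\pi'=(\lambda',u')\in\Pi$, put

$$
\mathcal A(\pi')=\sum\lambda_i'a_i^t+\delta(u')^Ty .
$$

This function is affine in $\pi'$, with gradient $c=((a_i^t)_{i\in A},\delta y)$. By (6) and (8), every $q\in Q$ satisfies

$$
\ell_\pi(q)\ge\mathcal A(\pi)-\omega^T(q-y)\ge\mathcal A(\pi). \tag{9}
$$

The point $\pi_J-c_J/\delta$ lies in $[-B-3,B+3]^J$. Choose an anchor $\mu$ within Euclidean distance $\sqrt{\eta/\delta}$ of it. Let $q$ and $\pi^*=(\lambda^*,u^*)$ be as in (5), and put $M=\min_Y\hat\ell_{\pi^*}$.

The points $\pi$ and $\pi^*$ agree outside $J$. Completing the square and then using (9), we obtain

$$
\begin{aligned}
\mathcal A(\pi^*)-\frac\delta2\|\pi_J^*-\mu\|_2^2
&\le\mathcal A(\pi)-\frac\delta2\|\pi_J-\mu\|_2^2+\frac\delta2\Big\|\mu-\pi_J+\frac{c_J}\delta\Big\|_2^2\\
&\le\Psi_{\Phi,\mu}(q)+\frac\eta2 .
\end{aligned}
$$

With (5), this gives $\mathcal A(\pi^*)\le M+2\eta$.

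*Step 4: Return to the true functions.* Both $a_i^0$ and $f_i(y)$ are at least $\hat f_i(y)$, and $t_i\ge t/2$. Hence $a_i^t-\hat f_i(y)\ge\frac t2(f_i(y)-\hat f_i(y))$. Since $\hat\ell_{\pi^*}(y)\ge M$, it follows that

$$
2\eta\ge\big(\mathcal A(\pi^*)-\hat\ell_{\pi^*}(y)\big)+\big(\hat\ell_{\pi^*}(y)-M\big)\ge\frac t2\big(\ell_{\pi^*}(y)-M\big).
$$

Now $M\le\min_Y\ell_{\pi^*}$ and $t\ge\delta/\sigma$. By (3),

$$
\ell_{\pi^*}(y)-\min_Y\ell_{\pi^*}\le\frac{4\eta\sigma}{\delta}=\frac{\sigma h}4. \tag{10}
$$

On the other hand, $\operatorname{dist}(-\nabla\ell_{\pi^*}(y),\mathcal N)\ge\sigma-2\delta>\sigma/2$. Because $\mathcal N$ is a product of intervals, some feasible signed coordinate direction at $y$ has directional derivative below $-\sigma/2$. By the construction of the grid and the choice of $B$, a step of length $h$ in this direction stays in $Y$. Since $Kh\le\delta/2$, the step lowers $\ell_{\pi^*}$ by at least

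$$
\frac{\sigma h}2-\frac{Kh^2}2\ge\frac{\sigma h}2-\frac{\delta h}4>\frac{\sigma h}4 .
$$

This contradicts (10). ∎

### B.5 Proof of Proposition 2

Success follows from Lemmas 1 and 4(a).

If a point is returned, Lemma 4(b) and Proposition 1 give $R(\hat x,\hat\lambda)\le4\delta$. The pair $(\hat x,\hat\lambda)$ is within $\varepsilon$ of $W$, and $R$ is $(K+2)$-Lipschitz on $Z\cap[-B,B]^{n+m}$. So the returned point has residual at most $(5K+6)\varepsilon\le11K\varepsilon$. Both conclusions also hold when the grid is queried directly.

Player $\nu$ has $O(\varepsilon^{-(n-n_\nu)})$ values of $\xi$ and $O(\log^{m_\nu}(1/\varepsilon))$ cells. By Lemmas 2 and 3, each pair costs $O(\varepsilon^{-(n_\nu-1)/2}\log(1/\varepsilon))$ queries. Multiplying these bounds gives the claim. Direct evaluation costs $O(1/\varepsilon)$, which is within the bound because $d_\nu\ge1$. ∎

## C Proofs of Results in Section 4

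### C.1 Proof of Lemma 5

Let the first level-$0$ cube that meets $\mathcal S$ have position $i^*$ in the list. Search succeeds on every cube that meets $\mathcal S$. So Step 2 examines only descendants of the first $i^*$ cubes, and it makes at most $i^*2^{l_k(n+m)}\le i^*k$ calls. All points of these cubes have norm at most $\operatorname{dist}(0,\mathcal S)+1$, which also bounds $i^*$.

Step 1 makes at most $k+1$ calls, because $b\le1$. By the budget rule, every box it examines lies within distance $1$ of the output of the latest global step. This proves the bound on $B$. The residual bound follows from Proposition 2. ∎

### C.2 Proof of Lemma 6

Let $\rho_k$ be the least of $\varepsilon_k,2\varepsilon_k,\dots$ that is at least $\operatorname{dist}(w^{k-1},\{R\le\varepsilon_k\})$. Then $\rho_k\le e_k$, and a call with radius $\rho_k$ succeeds. Thus no radius above $e_k$ is tried, a local step lowers $b$ by at most $e_k$, and a global step occurs only if $b<e_k$.

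Suppose global steps number $s$ and $s+1$ occur at iterations $k'<k''$. The preceding facts give $\sum_{k'<k\le k''}e_k>1/s$. Since $\sum_s1/s=\infty$, infinitely many global steps would contradict $\sum_ke_k<\infty$. ∎

### C.3 Proof of Lemma 7

Choose a closed ball $U$ around $\bar w$ such that $R<a$ on $U\cap Z$ and the KŁ inequality applies there. Let $v$ minimize

$$
\varphi(\max\{R(v),\varepsilon\})+\tfrac12\|v-w\|_2
$$

over $U\cap Z$. Comparison with $w$ gives $\|v-w\|_2\le2(\varphi(R(w))-\varphi(\varepsilon))$. In particular, $v$ is interior to $U$ when $w$ is close enough to $\bar w$, uniformly in $\varepsilon$.

If $R(v)>\varepsilon$, then $v$ is a local minimizer of $\varphi\circ R+\frac12\|\cdot-w\|_2$. The sum and chain rules give $\varphi'(R(v))\operatorname{dist}_2(0,\partial R(v))\le\frac12$, contrary to the KŁ inequality. Hence $R(v)\le\varepsilon$. ∎

### C.4 Proof of Theorem 1

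(a) If there are finitely many global steps, the total movement after the last one is at most $1$. The sequence then converges.

Suppose there are infinitely many. Fix a level $l$, and let $D_l$ be the first level-$l$ cube that meets $\mathcal S$. Only finitely many cubes precede it. By compactness, $R\ge c_l$ on their intersection with $Z$, for some $c_l>0$.

Consider a global step with $k$ so large that $l_k\ge l$ and $C\varepsilon_k<c_l$. By Lemma 5, its output cannot lie in a cube preceding $D_l$. Search succeeds on some descendant of $D_l$, so the output lies in $D_l$.

After global step number $s$, the iterates stay within $1/s$ of its output until the next global step. Therefore

$$
\limsup_{j,k\to\infty}\|w^j-w^k\|\le\operatorname{diam}D_l=2^{-l}.
$$

Since $l$ is arbitrary, the sequence is Cauchy.

In both cases the limit has zero residual by Lemma 5. Proposition 1 completes the proof of (a).

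(b) Let $k$ be the least positive integer with $C2^{-k}\le\varepsilon$. By Lemma 5, all iterates from $w^k$ on have residual at most $\varepsilon$. By Lemma 5 and Proposition 2, iteration $j$ costs player $\nu$ at most $O(2^{jd_\nu}j^{m_\nu+2})$ queries. Summing over $j\le k$ gives the bound. ∎

### C.5 Proof of Theorem 2

(a) By Lemma 5, there is an integer $r\ge1$ with $R(w^{k-1})\le\varepsilon_{k-r}$ for all large $k$. Since $w^k\to\bar w$, Lemma 7 gives

$$
e_k\le\varepsilon_k+4\big(\varphi(\varepsilon_{k-r})-\varphi(\varepsilon_k)\big)
$$

for large $k$. (The inequality is trivial when $R(w^{k-1})\le\varepsilon_k$.) The sum telescopes, so for large $j$,

$$
\sum_{k>j}e_k\le\varepsilon_j+4r\,\varphi(\varepsilon_{j-r})=O(\varphi(\varepsilon_j)).
$$

The last estimate uses the concavity of $\varphi$ and $\varphi(0)=0$. Lemma 6 now gives both claims.

(b) The error bound and Lemma 5 give $e_k=O(\varepsilon_k)$. By Lemma 6, $\|w^k-\bar w\|=O(\varepsilon_k)$, and each late iteration makes $O(1)$ calls on boxes of diameter $O(\varepsilon_k)$. Their grids have $O(1)$ points, so they are eventually queried directly. Each late iteration therefore costs $O(1)$ queries. ∎

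## D Proofs of Results in Section 5

### D.1 Proof of Theorem 3

Write $p=n_\nu$, $x^\nu=y=(y',y_p)$ and $x^{-\nu}=\xi$. Let $y_p$ range over $[-n,n]$, and let all other coordinates range over $[-1,1]$. Put $S(y)=y_p+\|y'\|_2^2$.

*A convex local perturbation.* On $\mathbb R^{n-1}$, let $\psi(r)=\prod_j(1-r_j^2)_+^3$. Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ piecewise polynomial that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $v=(v',v_p)\in\mathbb R^p$ and $\zeta\in\mathbb R^{n-p}$, define

$$
\Theta(v,\zeta)=\tfrac12\big(S(v)-\kappa\,\psi(v',\zeta)\,\chi(S(v))\big)_+^2 .
$$

For a small fixed $\kappa\in(0,\frac12)$, this function is convex in $v$. It suffices to check local convexity in three regions.

- Where $S<1$, it equals $\frac12(S-\kappa\psi)_+^2$, and $S-\kappa\psi$ is convex in $v$ for small $\kappa$.
- Where $S>2$ or $\|(v',\zeta)\|>1$, it equals the convex function $\frac12S_+^2$.
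- The remaining set $\{1\le S\le2,\ \|(v',\zeta)\|\le1\}$ is compact. On it, the Hessian $\nabla S\nabla S^T+S\nabla^2S$ of $\frac12S^2$ is positive definite. The same then holds for $\nabla_v^2\Theta$ when $\kappa$ is small.

The difference $\Theta-\frac12S_+^2$ is supported in the compact set $\{0\le S\le2,\ \|(v',\zeta)\|\le1\}$. Its gradient is therefore bounded and Lipschitz.

*The family.* Put $\gamma=3\varepsilon/\kappa$, and assume $\gamma\le1$. Let $(a,b)$ range over the points of $3\sqrt\gamma\,\mathbb Z^{p-1}\times3\gamma\,\mathbb Z^{n-p}$ that lie in $[-1,1]^{n-1}$. Their number is $M=\Omega(\varepsilon^{-d_\nu})$. The sets

$$
U_{a,b}=\{(y,\xi):\ \|y'-a\|\le\sqrt\gamma,\ \|\xi-b\|\le\gamma\}
$$

are pairwise disjoint. Introduce the affine coordinates

$$
v'=\frac{y'-a}{\sqrt\gamma},\qquad v_p=\frac{y_p+\|a\|_2^2+2a^T(y'-a)}\gamma,\qquad\zeta=\frac{\xi-b}\gamma .
$$

They satisfy $S(y)=\gamma S(v)$.

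In game $(a,b)$, set $\theta_\nu=\gamma^2\Theta(v,\zeta)$. This function is convex in $y$ and equals $\frac12S(y)_+^2$ outside $U_{a,b}$. The linear part of the coordinate change has norm $O(1/\gamma)$. Hence the full gradient of $\theta_\nu$ is bounded and Lipschitz on $\mathbf X$, uniformly in $\varepsilon$, $a$ and $b$.

Give one other player the constraint $3\varepsilon-S(y)\le0$, which is constant in her own variable. Set all remaining objectives to $0$ and all remaining constraint functions to $-1$. The point with $y'=a$, $\xi=b$ and $S(y)=3\varepsilon=\kappa\gamma$ is feasible, and $\nabla\theta_\nu$ vanishes there. With $\lambda=0$ it is a KKT pair.

*The count.* Suppose $R(x,\lambda)\le\varepsilon$ in game $(a,b)$. The other player's constraint gives $S(y)\ge2\varepsilon$, and hence $y_p+n\ge1$. If $x\notin U_{a,b}$, then $\partial L^\nu/\partial y_p=S(y)$. The $y_p$-component of the residual would then be at least $\min\{2\varepsilon,1\}>\varepsilon$. So $x\in U_{a,b}$.

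Consider a method that makes at most $T$ queries of player $\nu$, and fix its random seed. Run it with $\theta_\nu=\frac12S_+^2$, stopping it if it attempts more than $T$ such queries. These queries and its output, if any, meet at most $T+1$ of the sets $U_{a,b}$. For every other $(a,b)$, the run on game $(a,b)$ is identical and does not succeed.

For a uniformly random $(a,b)$, the success probability is thus at most $(T+1)/M$. Hence $T\ge M/2-1$. ∎

### D.2 Proof of Theorem 4

Distances in this proof are Euclidean. If the method halts, we repeat its last iterate. Call a zero of a smooth function *flat* if all derivatives vanish there.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ outside the unit disc and whose only zero is a flat zero at the origin. Start with $G(y)=\chi(y-(\frac12,\frac12))$. We modify $G$ while the method runs. At all times $G$ is smooth and nonnegative, with finitely many zeros, all flat and inside the open square.

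*Two operations at a zero $z$.*

- **Deletion.** Add a nonnegative smooth bump that is positive at $z$ and whose support contains no other zero.
- **Replacement.** Choose a small $r$ and a finite $r^2$-separated set $P$ within distance $r$ of $z$, with $z\notin P$. Multiply $G$ by $\prod_{a\in P}\chi(3(y-a)/r^2)$, and then delete $z$. This replaces $z$ by flat zeros at the points of $P$. The set $P$ may be a single point, or a grid with at least $r^{-2}$ points.

Both operations can be confined to an arbitrarily small disc around $z$ and made arbitrarily small in any given $C^j$ norm. This is clear for deletion. For replacement, the factors differ from $1$ on disjoint discs, so the derivatives of their product up to order $j$ are $O(r^{-2j})$. By flatness, the derivatives of $G$ within distance $2r$ of $z$ decay faster than every power of $r$.

*The adversary.* The $j$-th modification is chosen with $C^{j+2}$ norm at most $2^{-j}$ and with support disjoint from all earlier query points. Whenever the method is about to query a current zero, we first replace that zero by a single nearby one. Thus no current zero has ever been queried, and these requirements can always be met.

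The adversary works in rounds. A round begins with exactly one zero. Replace it by a set $P$ of $M\ge r^{-2}$ zeros, where $r\le\frac12$. Declare the closed discs of radius $r^2/8$ around the points of $P$ *live*. All further modifications in the round take place in the interiors of live discs, so each live disc contains exactly one zero.

Whenever the $y$-part of a new iterate is within $r^2/4$ of the center of a live disc, delete the zero in that disc. The disc is then no longer live. The round ends when one live disc remains.

A completed round contains $M-1$ iterates at mutual distance at least $r^2/2$. It therefore adds at least $(M-2)r^2/2\ge\frac14$ to the length of the sequence.

*The limit game.* The functions converge in every $C^j$ norm to a smooth $G_\infty\ge0$, whose $C^2$ norm is bounded by an absolute constant. By compactness and uniform convergence, $G_\infty$ has a zero in the square. It agrees with every answer given, so the constructed run is the run of the method on game (2) with $G=G_\infty$.

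If every round ends, the sequence has infinite length. Otherwise some round never ends, and its set of live discs is eventually constant. These discs contain all zeros of $G_\infty$, because $G$ is positive and no longer changes outside them. All later iterates stay at distance at least $r^2/8$ from these discs. So the method does not produce a sequence converging to a GNE. ∎
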